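\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\vol}{{\rm vol}\,}

\begin{document}

\title[Statistical topology and the smoothness threshold]{Statistical Topology and Morse Theory: Plug-in Persistence Is Minimax Exactly Above Smoothness Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The persistence diagram of a regression function on a manifold is usually estimated by the diagram of a kernel estimator, and its bottleneck risk is bounded by the sup-norm risk. We determine when this is asymptotically optimal over H\"older classes of smoothness $\beta$. In every dimension, it is optimal if and only if $\beta>2$. Above this threshold we obtain the exact minimax bottleneck risk. For $\beta\le2$ we construct an estimator that beats every kernel plug-in estimator, and the saving in sample size grows exponentially with the dimension. As the dimension increases, the ratio of the bottleneck and sup-norm minimax risks tends to $2^{-\beta/2}$ for $\beta\le1$ and to $2/3$ for $\beta=2$. The latter results rest on a stability theorem for the heat flow that takes account of the Morse index.
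\end{abstract}

\maketitle

\section{Introduction}
In many studies a noisy signal is of interest mainly for its shape: the number and prominence of its basins, loops and cavities. Two bodies of theory bear on the recovery of this shape, one topological and one statistical.

In computational algebraic topology, the shape of a function is recorded by the persistence diagram of its sublevel sets. The stability theorem \cite{CEH} says that the bottleneck distance between two diagrams is at most the sup-norm distance between the functions. Most statistical guarantees for diagrams pass through this inequality.

In nonparametric statistics, sup-norm estimation is understood down to the leading constant. Korostelev \cite{Ko} found the constant on an interval for H\"older smoothness $\beta\le1$, and Donoho \cite{Do} expressed it for all $\beta$ through optimal recovery. Related results include \cite{KN,Kl,Be}.

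Bubenik, Carlsson, Kim and Luo \cite{BCKL} joined the two subjects. For $\beta\le1$ they found the sharp sup-norm constant on a compact manifold, and deduced an upper bound for the bottleneck risk of the plug-in diagram. But a diagram forgets almost everything about a function, so one must ask whether this route wastes information. Is the topology of a function as hard to estimate as the function itself?

We show that the answer changes at $\beta=2$, in every dimension. When $\beta>2$, nondegenerate critical points survive the perturbations that noise can hide, and the two problems have the same rate and the same constant. When $\beta\le2$ the diagram is strictly easier to estimate, and kernel plug-in estimators fail to exploit this. In the setting of \cite{BCKL}, on a manifold of dimension $d$, the best of them needs $2^{d/2+o(d)}$ times as many observations as necessary.

The paper is organized as follows. Section \ref{sec.top} fixes the topological notation and reviews earlier work. Section \ref{sec.reg} describes the model and the estimators. The results are stated in Section \ref{sec.main}, discussed in Section \ref{sec.disc} and proved in Section \ref{sec.proofs}. Two appendices contain the topological and geometric lemmas.

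\section{Topological Preliminaries}\label{sec.top}
Throughout, $\M$ is a compact connected $d$-dimensional Riemannian manifold without boundary. Its distance is $\rho$ and its closed balls are $B_x(r)$. Homology has coefficients in $\mathbb Z/2$.

\subsection{Persistent topology}
For continuous $f:\M\to\R$, the spaces $V_t(f)=H_k(\{f<t\})$ form a persistence module. It is $q$-tame, meaning that $V_s\to V_t$ has finite rank for $s<t$, and so it has a diagram $\D_k(f)$; see \cite{CSGO}. We call a point $(a,b)$ of a diagram a bar, with birth $a$, death $b\le\infty$ and length $b-a$. Let $\nu_s^t(D)$ count the bars of $D$ with $a<s$ and $b\ge t$. For $D=\D_k(f)$ this is the rank of $V_s(f)\to V_t(f)$.

For a Morse function, births in degree $k$ are critical values of index $k$, and finite deaths are critical values of index $k+1$. For any $f$ we therefore call the births in degree $0$ \emph{minimum endpoints}. The finite deaths in degree $d-1$ and the birth in degree $d$ are \emph{maximum endpoints}.

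\subsection{Bottleneck distance}
The distance $d_B(D,D')$ is the infimum of those $\epsilon$ for which some partial matching moves endpoints by at most $\epsilon$ and leaves unmatched only bars of length at most $2\epsilon$. Thus
\begin{equation}\label{count}
\nu_s^t(D)\le\nu_{s+\epsilon}^{t-\epsilon}(D')\quad\text{if } d_B(D,D')<\epsilon \text{ and } s+\epsilon<t-\epsilon .
\end{equation}
The stability theorem \cite{CEH,CSGO} states that
\begin{equation}\label{stab}
d_B(\D_k(f),\D_k(g))\le\|f-g\|_\infty .
\end{equation}
We also use its algebraic form \cite{CSGO}. Suppose two $q$-tame modules are $\epsilon$-interleaved, that is, there are morphisms $V_t\to W_{t+\epsilon}$ and $W_t\to V_{t+\epsilon}$ whose composites are the structure maps. Then their diagrams are within distance $\epsilon$.

\subsection{Connection to Statistics}
The bound of \cite{BCKL} has no accompanying lower bound for diagrams. Henneuse \cite{He1} proved that its rate is optimal on the cube for $\beta\le1$, and extended the rate to piecewise H\"older signals. For distance functions of point clouds, rates were obtained in \cite{CGLM}. Estimators that are not of plug-in type appear in \cite{BMT,He2}, where they serve to handle irregular signals. These results do not decide whether (\ref{stab}) loses anything on H\"older classes, since there the rates agree and the question concerns constants. The closest precedent at that level is Lepski's sharp analysis of a single critical value, the maximum of a signal \cite{Le}.

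\section{Nonparametric regression on manifolds}\label{sec.reg}
We observe
\begin{equation}\label{model}
y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with fixed $x_i\in\M$ and independent $N(0,\sigma^2)$ errors. Write $\beta=\ell+\alpha$, with $\ell\ge0$ an integer and $0<\alpha\le1$. Let $\Hc(L)$ consist of the $\varphi\in C^\ell(\R)$ with $|\varphi^{(\ell)}(s)-\varphi^{(\ell)}(t)|\le L|s-t|^\alpha$. The parameter space is
\[
\Lambda(\beta,L)=\{f\in C^\ell(\M): f\circ\gamma\in\Hc(L)\text{ for all unit speed geodesics }\gamma\}.
\]
For $\beta\le1$ this is the class of \cite{BCKL}. For $\beta=2$ it bounds the operator norm of the Hessian. Put
\[
\lambda_n=\frac{2d\log n}{2\beta+d},\quad
\psi_n=L^{\frac d{2\beta+d}}\Big(\frac{\sigma^2\lambda_n\vol\M}{n}\Big)^{\frac\beta{2\beta+d}},\quad
h=\Big(\frac{\psi_n}L\Big)^{1/\beta},
\]
so that
\begin{equation}\label{calib}
\frac{\sigma^2\vol\M}{nh^d}=\frac{\psi_n^2}{\lambda_n},\qquad \lambda_n\sim2\log h^{-d}.
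\end{equation}
We identify tangent spaces with $\R^d$ by orthonormal frames, and set $v_i(x)=h^{-1}\exp_x^{-1}(x_i)$ for $x_i$ near $x$. The design is assumed to be equidistributed: for each continuous compactly supported $u$,
\begin{equation}\label{design}
\frac{\vol\M}{nh^d}\sum_iu(v_i(x))\to\int_{\R^d}u
\end{equation}
uniformly in $x$ and the frame. This holds, for example, if $\M$ is partitioned into $n$ cells of equal volume and diameter $o(h)$, with one design point in each.

With suprema taken over $f\in\Lambda(\beta,L)$, the minimax risks are
\begin{gather*}
R_n^\infty=\inf_{\tilde f}\sup_f\E\|\tilde f-f\|_\infty,\qquad
R_{n,k}=\inf_{\hat D}\sup_f\E\, d_B(\hat D,\D_k(f)),\\
R_n=\inf_{\hat D_0,\dots,\hat D_d}\sup_f\E\max_k d_B(\hat D_k,\D_k(f)).
\end{gather*}

\subsection{Optimal recovery}
Let $\Sigma$ consist of the continuous functions on $\R^d$ whose restrictions to all lines belong to $\Hc(1)$. Define
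\[
A=A_{\beta,d}=\sup\{g(0):g\in\Sigma,\ \|g\|_2\le1\}.
\]
A \emph{kernel} is a smooth, radial, compactly supported function $K$ with $\int Kp=p(0)$ for all polynomials $p$ of degree at most $\ell$. Put
\[
b(K)=\sup_{g\in\Sigma}\Big|\int Kg-g(0)\Big|,\qquad A(K)=b(K)+\|K\|_2 .
\]
The following form of Donoho's duality \cite{Do} is proved in Section \ref{ssec.kernel}.

\begin{lemma}\label{lem.rec}
We have $0<A=\inf_KA(K)<\infty$, and the supremum defining $A$ is attained by a radial function. It is also approached by smooth, radial, compactly supported $\phi$ with $\|\phi\|_2<1$ and $\phi\in\theta\Sigma$ for some $\theta<1$.
\end{lemma}

For $\beta\le1$ the extremal function is $(A-|v|^\beta)_+$, and $A\psi_n$ is exactly the bound $C_0(\log n/n)^{\beta/(2\beta+d)}$ of \cite{BCKL}.

\subsection{The estimators}
Fix a nonzero, smooth, radial $\chi\ge0$ supported in the unit ball. For a kernel $K$ let
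\[
\hat f_K(x)=\frac{\vol\M}{nh^d}\sum_i(K+\chi q_x)(v_i(x))\,y_i .
\]
Here $q_x$ is the polynomial of degree at most $\ell$ for which the weights reproduce $p(0)$ from the values $p(v_i(x))$ whenever $\deg p\le\ell$. By (\ref{design}), $q_x$ exists for large $n$ and tends to zero uniformly. The \emph{plug-in estimator} is $\D_k(\hat f_K)$. Dilates of kernels are kernels, so all bandwidths proportional to $h$ are included.

For $c>0$, the \emph{widened estimator} $\hat\D_k^{K,c}$ is obtained from $\D_k(\hat f_K)$ by lowering each minimum endpoint and raising each maximum endpoint by $c\psi_n/2$. When $d=1$ we also add, in degree $0$, $n$ copies of the bar $((j-1)c\psi_n,(j+1)c\psi_n)$ for each integer $j$ such that $jc\psi_n$ is within $2c\psi_n$ of the range of $\hat f_K$.

\section{Main Results}\label{sec.main}
We begin with the benchmark. Its first assertion adapts \cite{Do,BCKL} to the present classes.

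\begin{proposition}\label{prop.base}
For all $\beta>0$ and $d\ge1$, $R_n^\infty\sim A\psi_n$. For every kernel $K$, all limit points of
\[
\psi_n^{-1}\sup_f\E\max_kd_B(\D_k(\hat f_K),\D_k(f))
\]
lie in $[A,A(K)]$.
\end{proposition}

So the best constant available to kernel plug-in estimators is $A$. Above smoothness two, no estimator does better.

\begin{theorem}\label{thm.smooth}
If $\beta>2$, then for every $d\ge1$ and $0\le k\le d-1$,
\[
R_{n,k}\sim R_n\sim A\psi_n .
\]
\end{theorem}

\begin{theorem}\label{thm.rough}
If $0<\beta\le2$ and $d\ge1$, there are $c>0$ and a kernel $K$, depending only on $\beta$ and $d$, such that
\[
\limsup_{n\to\infty}\psi_n^{-1}\sup_f\E\max_kd_B(\hat\D_k^{K,c},\D_k(f))\le A-c/4 .
\]
\end{theorem}

\begin{corollary}
On every $\M$, the following are equivalent: $R_n\sim R_n^\infty$; the risks of kernel plug-in estimators come asymptotically within factors arbitrarily close to one of $R_n$; $\beta>2$.
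\end{corollary}

We next measure the gap. Define
\[
\Theta(\beta)=\begin{cases}2^{-\beta/2},&0<\beta\le1,\\[1mm]
\Big(\dfrac{1+2^{(2-\beta)/(\beta-1)}}{1+2^{(2-\beta/2)/(\beta-1)}}\Big)^{\beta-1},&1<\beta\le2.\end{cases}
\]
Then $\Theta<1$ and $\Theta(2)=2/3$.

\begin{theorem}\label{thm.high}
Fix $0<\beta\le2$. For each $d$ choose any manifold and design as above, and let $\underline C_d$ and $\overline C_d$ be the lower and upper limits of $R_n/R_n^\infty$ as $n\to\infty$. Then
\[
\limsup_{d\to\infty}\overline C_d\le\Theta(\beta).
\]
If $\beta\le1$ or $\beta=2$, both $\underline C_d$ and $\overline C_d$ converge to $\Theta(\beta)$.
\end{theorem}

The upper bound comes from a deterministic result on the heat semigroup $S_\tau=e^{\tau\Delta/2}$. Put $c_\beta=1$ for $\beta\le1$, and $c_\beta=2^{\beta-2}/\beta$ for $1<\beta\le2$.

\begin{theorem}\label{thm.heat}
Let $0<\beta\le2$ and $0\le k\le d$. Put $a^-=c_\beta(k+1)^{\beta/2}$ and $a^+=c_\beta(d-k)^{\beta/2}$. As $T\to0$, uniformly in $f\in\Lambda(\beta,L)$,
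\[
d_B\Big(\D_k(f),\D_k\big(S_Tf-\tfrac{a^+-a^-}2LT^{\beta/2}\big)\Big)\le\Big(\frac{a^++a^-}2+1+o(1)\Big)LT^{\beta/2}.
\]
\end{theorem}

For large $d$ the constant here is at most about $c_\beta(d/2)^{\beta/2}$, whereas (\ref{stab}) gives about $c_\beta d^{\beta/2}$.

\section{Discussion}\label{sec.disc}
The threshold has a simple explanation. A bump that noise can hide has width $h$, height $h^\beta$ and Hessian of order $h^{\beta-2}$. A feature of width $Rh$ can have Hessian of order $(Rh)^{\beta-2}$. When $\beta>2$ the wide feature dominates, so the bump moves a critical value up or down by its full height without changing the Morse type. When $\beta\le2$, a nearly maximal upward bias at a critical point forces a pit, and a nearly maximal downward bias forces a peak. The type of an endpoint then reveals the sign of its worst bias, and the estimator can be recentered.

In high dimensions the constant matters a great deal. Reducing $\psi_n$ by a factor $\theta$ asymptotically requires multiplying $n$ by $\theta^{-(2\beta+d)/\beta}$. By Theorem \ref{thm.high}, the best kernel plug-in estimator therefore wastes a factor $2^{d/2+o(d)}$ in sample size when $\beta\le1$, and $(3/2)^{d/2+o(d)}$ when $\beta=2$. Here $n\to\infty$ first. The improvement costs no extra computation: one uses a suitable kernel and translates the degree $k$ diagram along the diagonal by an amount depending on $k$.

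We do not determine the exact constant for $\beta\le2$ at a fixed dimension. For $1<\beta<2$ we do not show that $\Theta(\beta)$ is sharp. As in \cite{BCKL}, the estimators use $\beta$, $L$ and $\sigma$.

\section{Proofs}\label{sec.proofs}
The kernel analysis and the use of many disjoint bumps follow \cite{Ko,Do,BCKL}. Recentering an extreme value is in the spirit of \cite{Le}, and the filling of pits is akin to topological simplification \cite{BLW}. Persistence under diffusion was studied in \cite{CE}. Our index argument is related to ideas from mean curvature flow \cite{AS,Wh}.

Let $\pi_x$ be the Taylor polynomial of degree $\ell$ of $f\circ\exp_x$ at $0$, and put
\[
g_{f,x}(v)=\frac{f(\exp_xhv)-\pi_x(hv)}{Lh^\beta},\qquad\Sigma_0=\{g\in\Sigma:|g(v)|\le|v|^\beta\}.
\]
The set $\Sigma_0$ is compact for locally uniform convergence. By Lemma \ref{lem.blow}, $g_{f,x}$ approaches $\Sigma_0$ in this topology as $h\to0$, uniformly in $f$ and $x$. For $g\in\Sigma$, let $\bar g(r)$ be the mean of $g(re)$ over unit vectors $e$. It is an even member of $\Hc(1)$.

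\subsection{Upper bound for kernel estimators}\label{ssec.kernel}

\begin{proof}[Proof of Lemma \ref{lem.rec}]
The function $\bar g(|v|)$ is within $|v|^\beta$ of a polynomial of degree at most $\ell$, so $b(K)<\infty$. For $g\in\Sigma$,
\begin{equation}\label{ptwise}
|g(x)|\le b(K)+\|K\|_2\|g\|_{L^2(x+{\rm supp}\,K)} .
\end{equation}
Hence $0<A\le A(K)$. A locally bounded subset of $\Sigma$ is locally equicontinuous. So (\ref{ptwise}), the Arzel\`a--Ascoli theorem and Fatou's lemma give an extremal function, which we average over rotations. The same argument shows that $A_R\to A$, where $A_R$ is defined like $A$ but with the $L^2$ norm on the ball of radius $R$.

On that ball, the convex set $\{(g,t):g\in\Sigma,\ t\le g(0)\}\subset L^2\times\R$ misses the open convex set $\{(u,t):\|u\|_2<1,\ t>A_R\}$. A separating functional has nonzero $t$-coefficient, because $0\in\Sigma$. This gives $K\in L^2$, supported in the ball, with $g(0)-\int Kg\le A_R-\|K\|_2$ for all $g\in\Sigma$. That is, $A(K)\le A_R$. Rotational averaging preserves this bound, and finiteness of $b(K)$ forces $K$ to reproduce polynomials. If $J_\epsilon$ is a fixed kernel dilated to width $\epsilon$, then $K*J_\epsilon$ is a kernel, it tends to $K$ in $L^2$, and $b(K*J_\epsilon)\le b(K)+O(\epsilon^\beta)$. Thus $\inf_KA(K)=A$.

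Finally, convolve the extremal function with a narrow smooth radial probability density. The result is in $\Sigma$ and has bounded derivatives of all orders. Multiplying by a radial cutoff of width $R$ raises the H\"older constant by $O(R^{-\alpha})$. Multiplying by a number slightly below one gives $\phi$.
\end{proof}

Write $\psi_n^{-1}(\hat f_K-f)=\B+Z$, where $\B$ is deterministic and $Z$ is centered.

\begin{lemma}\label{lem.lin}
Uniformly in $f$ and $x$, $\B(x)=\int Kg_{f,x}+o(1)$ and $|\B(x)|\le b(K)+o(1)$. Moreover $\E(\|Z\|_\infty-\|K\|_2)_+\to0$, and $\sup_x\E\sup_{B_x(Rh)}|Z|\to0$ for each fixed $R$.
\end{lemma}

\begin{proof}
The weights reproduce $\pi_x$, so the first sentence follows from (\ref{design}) and Lemma \ref{lem.blow}. By (\ref{calib}), ${\rm var}\,Z(x)=(\|K\|_2^2+o(1))/\lambda_n$. The functions $(K+\chi q_x)(v_i(x))$ have $x$-derivatives $O(1/h)$, whence ${\rm var}(Z(x)-Z(y))\le C\rho(x,y)^2/(h^2\lambda_n)$. Dudley's entropy bound \cite{GN} gives $\E\sup_{B_x(Rh)}|Z|=O(\lambda_n^{-1/2})$. By Gaussian concentration \cite{GN}, this supremum exceeds its mean by $u$ with probability at most $\exp\{-\lambda_nu^2/(2\|K\|_2^2+o(1))\}$. Now sum over a cover by $O(h^{-d})=e^{(1+o(1))\lambda_n/2}$ balls and integrate in $u$.
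\end{proof}

With (\ref{stab}), these two lemmas prove the upper bounds in Proposition \ref{prop.base} and Theorem \ref{thm.smooth}.

\subsection{Upper bound for the widened estimator}
Assume $\beta\le2$. When $\beta>1$ we need a description of the radial members of $\Sigma$. Put $p_*(r)=2^{\alpha-1}r^\alpha$, so that $\int_0^rp_*=c_\beta r^\beta$. For $g\in\Sigma$, the odd function $p=\bar g'$ satisfies
\begin{equation}\label{radial}
|p(r)-p(s)|\le|r-s|^\alpha,\qquad|p(r)|\le p_*(r)\qquad(r,s\ge0).
\end{equation}
Conversely, (\ref{radial}) implies that $g(v)=\int_0^{|v|}p$ is in $\Sigma$. Indeed, we must check $|\langle\nabla g(v)-\nabla g(w),v-w\rangle|\le|v-w|^\beta$. For fixed $|v|$ and $|w|$, the left side is convex and the right side is concave in the cosine of the angle between them. The two collinear cases follow from (\ref{radial}) and $p_*(r)+p_*(s)\le(r+s)^\alpha$.

\begin{lemma}\label{lem.rigid}
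There are $r_0,b_0>0$ and a family $\mathcal K$ of kernels, with $\inf_{\mathcal K}A(K)=A$ and $b(K)\ge b_0$, having the following property. For each $\zeta>0$ there is $\delta(\zeta)>0$ such that, for each $K\in\mathcal K$, all large $n$, and all $f$ and $x$,
\[
\pm\B(x)\ge b(K)-\delta(\zeta)\quad\Longrightarrow\quad\sup_{|v|\le r_0}\big|g_{f,x}(v)\mp c_\beta|v|^\beta\big|\le\zeta .
\]
\end{lemma}

\begin{proof}
We first find $\mathcal K$, $r_0$ and $\vartheta>0$ such that, for $K\in\mathcal K$ and $g\in\Sigma$ with $g(0)=0$,
\begin{equation}\label{deficit}
b(K)-\int Kg\ge\vartheta\int_{|v|\le r_0}\big(c_\beta|v|^\beta-\bar g(|v|)\big)\,dv .
\end{equation}
The integrand is nonnegative. Taking $g=0$ will give $b_0$.

Let $\beta\le1$. Choose $a$ so that $\phi=(a-|v|^\beta)_+$ has norm one, and put $K_0=\phi/\int\phi$. Then $A(K_0)=\int K_0(|v|^\beta+\phi)=a\le A$. Take for $\mathcal K$ nonnegative kernels with supports in a fixed ball that approximate $K_0$ uniformly. They satisfy $b(K)=\int K|v|^\beta$ and are bounded below near $0$. This gives (\ref{deficit}), and also $a=A$.

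For $\beta>1$, let $\mathcal K$ consist of the kernels with $A(K)$ sufficiently near $A$. Put $T(r)=\int_{|v|>r}K$ and $p=\bar g'$, so that $\int Kg=\int_0^\infty pT$. Since $\|K\|_2$ is bounded, $1/2\le T\le3/2$ on a fixed interval $[0,r_1]$.

Suppose $1<\beta<2$, and let $q(r)=\min\{p_*(r),\,p_*(r_0)-(r-r_0)_+^\alpha\}$. Since $2^{\alpha-1}<1$, for small $r_0$ we have $q\le-p_*$ beyond $r_1$. Then $\max(p,q)$ satisfies (\ref{radial}), equals $p_*$ on $[0,r_0]$, and equals $p$ beyond $r_1$. So $b(K)\ge\int pT+\frac12\int_0^{r_0}(p_*-p)$, which implies (\ref{deficit}).

Suppose $\beta=2$, and let $U(r)=\int_r^\infty T$. Then $\int Kg=\int p'U$, where $p'$ may be any function with $|p'|\le1$. Hence
\begin{equation}\label{U}
b(K)-\int Kg=\int_0^\infty(|U|-p'U).
\end{equation}
We claim that $U(0)\ge u_0>0$ when $A(K)$ is near $A$. Otherwise, along a sequence with $A(K)\to A$, we have $U(r)\le o(1)-r/2$ on $[0,r_1]$. Take $g=A-\phi$, with $\phi$ radial and extremal. The left side of (\ref{U}) is at most $A(K)-A$, so $p'=-1$ almost everywhere on $[0,r_1]$. Then $\phi>A$ somewhere, and a translate of $\phi$ contradicts the definition of $A$. The claim gives $U\ge u_0/2$ on a fixed interval $[0,r_0]$. So (\ref{U}) is at least $u_0(r-p(r))/2$ for each $r\le r_0$, and (\ref{deficit}) follows.

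By compactness of $\Sigma_0$, Lemma \ref{lem.lin} and symmetry, it remains to show the following. If $g\in\Sigma_0$ and $\bar g(r)=c_\beta r^\beta$ on $[0,r_0]$, then $g(v)=c_\beta|v|^\beta$ for $|v|\le r_0$. For $\beta\le1$ this is clear from $g\le|v|^\beta$.

For $\beta>1$, put $\varphi(t)=g(te)$. The inequality $\varphi(t)+\varphi(-t)\le2c_\beta t^\beta$ is an equality on average over $e$, hence for every $e$. So $\varphi'(\pm t)=\pm p_*(t)+m(t)$ on $[0,r_0]$, for a continuous $m$. The H\"older condition between $t$ and $-s$ gives
\[
m(t)-m(s)\le(t+s)^\alpha-p_*(t)-p_*(s)=O((t-s)^2)
\]
locally on $(0,r_0]$. Thus $m$ is constant, and it equals $\varphi'(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rough}]
Let $K\in\mathcal K$ and $b=b(K)$. Divide distances by $h$ and function values by $\psi_n$, so that $f\in\Lambda(\beta,1)$. All constants chosen below depend only on $\beta$ and $d$, and not on $K$. We shall modify $f$ so as to reduce the bias while controlling the diagram.

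\emph{Step 1: the points of large bias.} Let $\delta_*=\min\{b_0,\delta(c_\beta r_0^\beta/2)\}$, and put
\[
P_*=\{\B\ge b-\delta_*\},\qquad Q_*=\{\B\le-b+\delta_*\}.
\]
Along any geodesic, the second difference of $f$ with step $r_0$ is at least $c_\beta r_0^\beta$ at points of $P_*$, and at most $-c_\beta r_0^\beta$ at points of $Q_*$. Over a distance $s$ it changes by at most $4s^\beta$ if $\beta\le1$, and by at most $2r_0^\alpha s$ if $\beta>1$. Hence $\rho(P_*,Q_*)\ge s_*>0$.

Choose $r\le\min(r_0,s_*/3)$ with $\mu:=c_\beta r^\beta\le\delta_*/10$. Let $\delta=\min\{\mu/8,\delta(\mu/8)\}$, and define $P\subset P_*$ and $Q\subset Q_*$ with $\delta$ in place of $\delta_*$. Put $s_0=\mu/(8r)$. Call a point \emph{steep} if $\beta>1$ and $|\nabla f|>s_0$ there, and \emph{flat} otherwise. For flat $x\in P$, Lemma \ref{lem.rigid} gives
\begin{equation}\label{pit}
f\ge f(x)+3\mu/4\ \text{ on }\partial B_x(r),\qquad \operatorname*{osc}_{B_x(r)}f\le3\mu/2 .
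\end{equation}
The same holds for $-f$ at flat points of $Q$.

\emph{Step 2: steep points.} Let $x$ be steep and $\rho(x,y)\le u$. Take $z$ at distance $4u$ from $x$ in the direction of the gradient. Taylor's formula at $x$ and at $y$ gives
\[
3s_0u-2(5u)^\beta\le f(z)-f(y)\le5u|\nabla f(y)|+(5u)^\beta .
\]
So we can fix $0<s\le r/2$, with $ss_0\le\delta$, such that $|\nabla f|\ge s_0/2$ within $2s$ of every steep point. Set $c=ss_0/4$.

A partition of unity gives a smooth vector field $Y$ near $\{|\nabla f|\ge s_0/2\}$ with $|Y|\le1$ and $s_0/4\le Yf\le s_0$. Choose a smooth $\omega:\M\to[-1,1]$ that equals $1$ within $s$ of the steep points of $P$, and is positive only within $2s$ of them. Require the same of $-\omega$ and $Q$. Let $f_1$ be the composite of $f$ with the time $s$ flow of $\omega Y$. If there are no steep points, take $f_1=f$.

Then $f_1$ has the same diagrams as $f$, and $|f_1-f|\le\mu/8$. The sign of $\omega$ is constant along trajectories. So $f_1>f$ only within $r$ of $P$, and $f_1\ge f+c$ at the steep points of $P$. The opposite inequalities hold for $Q$.

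Now replace $f_1$ by a piecewise linear function within $\epsilon$ of it. We suppress errors $O(\epsilon)$ below, since $\epsilon$ can be sent to zero with $n$, $f$ and the data fixed.

\emph{Step 3: flat points.} For flat $x\in P$, let $U_x$ be the component of $\{f_1<f_1(x)+\mu/4\}$ containing $x$. By (\ref{pit}) it lies in $B_x(r)$, where $f_1$ oscillates by less than $\kappa=2\mu$. By compactness, there are finitely many $U_x$ such that every flat $z\in P$ lies in one of them with $f_1(z)<f_1(x)+\mu/8$. If two of them meet, the one with the lower level lies in the other, and we discard it.

Apply Lemma \ref{lem.flood} to get $f_2$. Then do the same for $-f_2$ at the flat points of $Q$, near which $f_2=f_1$. Call the result $-f_3$.

The difference $u=f_3-f$ satisfies $|u|\le3\mu$, with $u\ge c$ on $P$ and $u\le-c$ on $Q$. It is positive only outside $Q_*$, and negative only outside $P_*$. Since $c\le\delta$ and $3\mu+c\le\delta_*$, we get $|\B-u|\le b-c+o(1)$. Therefore
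\begin{equation}\label{e}
\|\hat f_K-f_3\|_\infty<e:=b-c+\|Z\|_\infty+o(1),
\end{equation}
where we may assume $e\ge9\mu$ and $\|\hat f_K-f\|_\infty\le e+c$.

Lemma \ref{lem.flood} and the symmetry theorem of Appendix \ref{app.top} give an injection from the bars of $f_3$ to those of $f_1$, under which each finite bar is contained in its image. Call a bar of $f_1$ \emph{long} if its length exceeds $3\mu$, and note that $3\mu\ge\kappa+2c$. Every long bar has a preimage. The preimage differs from it only in that minimum endpoints are raised, and maximum endpoints lowered, by amounts in $[0,c]$.

\emph{Step 4: the matching.} Compose this injection with a matching of cost at most $e$ given by (\ref{stab}) and (\ref{e}). We show that the widened diagram is within $e'=e+c/2$ of the true one.

If a long bar is matched, the shifts by $c/2$ make the cost at most $e'$. An unmatched bar of $\hat f_K$ has length at most $2e'$ after widening. An unmatched true bar that is not long costs at most $3\mu/2$.

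Suppose a true bar $(s,t)$ that is not long is matched with the widened bar $(\hat s,\hat t)$. Containment gives $\hat s\ge s-e'$ and $\hat t\le t+e'$. If the cost exceeds $e'$, then $\hat s>s+e'$ or $\hat t<t-e'$. In either case $\hat t-\hat s<t-s\le3\mu$, and we leave both bars unmatched.

There remain the unmatched long bars. If $d\ge2$, only one endpoint of such a bar was moved, so its length is at most $2e'$. If $d=1$, its length may lie in $(2e',2e+2c]$. Its midpoint is then within $c$ of the range of $\hat f_K$, and we match it, at cost at most $e'$, to an added bar with the nearest midpoint. There are enough copies. Indeed, in the original units $f$ is uniformly H\"older of order $\min(\beta,1)$, so it has $O(\psi_n^{-1/\min(\beta,1)})=o(n)$ long bars. Unused added bars cost $c$.

By Lemma \ref{lem.lin}, $\E e'\le A(K)-c/2+o(1)$. Choose $K\in\mathcal K$ with $A(K)\le A+c/4$.
\end{proof}

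\subsection{The lower bounds}
Choose $N\asymp h^{-d}$ sites $z_j\in\M$ whose mutual distances exceed a large constant times $h$. Then $2\log N\sim\lambda_n$. For compactly supported $g$ on $\R^d$, put $g^{(j)}=g(h^{-1}\exp_{z_j}^{-1}(\cdot))$, extended by zero. For $s<t<0$, let $\nu_s^t(g)$ be the rank of $H_k(\{g<s\})\to H_k(\{g<t\})$.

A diagram does not say where its bars come from. The next lemma gets around this by using it to count them exactly.

\begin{lemma}\label{lem.lower}
Let $g_0,g_1\in\Sigma$ have compact support, with $\|g_0-g_1\|_2<2$.
\begin{enumerate}
\item[(i)] $\liminf R_n^\infty/\psi_n\ge|g_0(0)-g_1(0)|/2$.
\item[(ii)] Suppose $\eta>0$, $s+\eta<t-\eta$ and $t<0$. Suppose that in degree $k$, $\nu_s^t(g_i)=\nu_{s+\eta}^{t-\eta}(g_i)=n_i$ with $n_0\ne n_1$. Then $\liminf R_{n,k}/\psi_n\ge\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mollify and slightly shrink the $g_i$ to get smooth $\tilde g_i$, within $\epsilon$ of $g_i$, to which Lemma \ref{lem.plant} applies. Let $\theta_1,\dots,\theta_N$ be independent fair bits, and let $f=\psi_n\sum_j\tilde g_{\theta_j}^{(j)}$. Then $f\in\Lambda(\beta,L)$ for large $n$. The data reduce to independent variables $Y_j\sim N(\theta_j\Delta_j,1)$, where $\Delta_j^2\sim\lambda_n\|\tilde g_0-\tilde g_1\|_2^2$.

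The minimum of the two possible densities of $Y_j$ has mass $\exp\{-(1+o(1))\Delta_j^2/8\}$. This is at least $N^{-1+a}$ for some $a>0$. Generate $Y_j$ as a mixture of this common part and a remainder, and let $I$ be the set of indices drawn from the common part. Then $|I|\to\infty$ in probability. Given $I$, the data and the bits outside $I$, the bits in $I$ are independent and fair. So the probability that an estimator equals $\sum\theta_j$ tends to zero, uniformly over estimators.

A sup-norm error below $\psi_n|\tilde g_0(0)-\tilde g_1(0)|/2$ identifies every bit, which proves (i). For (ii), put $F=\sum_jg_{\theta_j}^{(j)}$. Its negative sublevel sets are disjoint unions over the sites. If $d_B(\hat D,\D_k(f))<(\eta/2-\epsilon)\psi_n$, then (\ref{stab}) and (\ref{count}) give
\[
\nu_s^t(\D_k(F))\le\nu_{s+\eta/2}^{t-\eta/2}(\hat D/\psi_n)\le\nu_{s+\eta}^{t-\eta}(\D_k(F)).
\]
Both outer terms equal $\sum_jn_{\theta_j}$. So $\hat D$ identifies $\sum\theta_j$, and this event has probability tending to zero.
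\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.smooth}]
Start with a smooth compactly supported function on $\R^d$, with minimum $-1$, whose sublevel sets at levels in $(-1,0)$ are tubes about a $k$-sphere. A small perturbation $G$ has only nondegenerate critical points in $\{G\le-1/8\}$, with distinct values. By stability, $G$ has a bar of degree $k$ that is born at a critical value $s_1<-3/4$ and dies after $-1/4$. Translate that critical point to $0$, and fix a regular value $t_1\in(-1/2,-1/4)$. For a small $\zeta>0$,
\begin{equation}\label{jump}
\nu_{s_1-\zeta}^{t_1}(G)\ne\nu_{s_1+\zeta}^{t_1}(G),
\end{equation}
and $s_1$ is the only critical value within $2\zeta$ of $s_1$ or $t_1$.

Take $\phi\in\theta\Sigma$ from Lemma \ref{lem.rec}, and $\epsilon>0$ with $\epsilon G\in(1-\theta)\Sigma$. Put
\[
G_\pm(v)=G(v)\pm\epsilon^{-1}R^{-\beta}\phi(Rv).
\]
Near $0$ we have $|\nabla G(v)|\ge C^{-1}|v|$. The perturbation is supported near $0$, and since $\nabla\phi(0)=0$, its gradient is $O(R^{2-\beta}|v|)$. Because $\beta>2$, for large $R$ the functions $G_\pm$ have exactly the critical points of $G$. Only the critical value at $0$ has changed.

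Consequently $\nu_s^t(G_+)$ is constant for $s_1-\zeta\le s<G_+(0)$ and $|t-t_1|\le\zeta$. By stability it equals the left side of (\ref{jump}). Likewise $\nu_s^t(G_-)$ equals the right side for $G_-(0)<s\le s_1+\zeta$. The functions
\[
\epsilon R^\beta G_\pm(v/R)=\epsilon R^\beta G(v/R)\pm\phi(v)
\]
belong to $\Sigma$, and their $L^2$ distance is $2\|\phi\|_2<2$. So Lemma \ref{lem.lower}(ii) applies with any $\eta<2\phi(0)$. Let $\phi(0)\to A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.base}]
Lemma \ref{lem.lower}(i), applied to $\pm\phi$, gives the lower bound for $R_n^\infty$.

For the plug-in estimator, fix $K$ and $\phi$, and note that $|\phi|\le A$. Put $E=A(K)+1$ and $H=2E+4A$. Choose a smooth, compactly supported $W\in\epsilon\Sigma$ that is radially nondecreasing and equals $-H$ on the support of $\phi$. For small $\epsilon$ and large $n$, $f=\psi_n\sum_j(W-\phi)^{(j)}$ lies in $\Lambda(\beta,L)$. In units of $\psi_n$, it has $N$ bars of degree $0$ born by $-H-\phi(0)$ and dying no earlier than $0$.

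Let $\phi_j$ be the vector of values of $\psi_n\phi^{(j)}$ at the design points. Decompose the noise orthogonally as $\sum\xi_j\phi_j+\varepsilon'$. The $\xi_j$ are independent, with variances asymptotic to $(\lambda_n\|\phi\|_2^2)^{-1}$. Since $\|\phi\|_2<1$, with probability tending to one some $j$ has $|\xi_j-1|\le\epsilon$. Take the first such $j$.

This index is independent of $\varepsilon'$. By the last assertion of Lemma \ref{lem.lin}, the contribution of $\varepsilon'$ to $\hat f_K$ at that site therefore tends to zero in probability. The remaining noise nearly cancels $-\phi$. So with probability tending to one, $\hat f_K\ge-H-C\epsilon$ at that site, where $C$ depends only on $K$ and $A$. We may also assume $\|\hat f_K-f\|_\infty\le E$.

The set $\{\hat f_K<-H-C\epsilon\}$ then lies in $N-1$ of the $N$ balls that make up $\{\sum W^{(j)}<-H+E+A\}$. Each of these balls lies in $\{\hat f_K<-2A\}$. So at most $N-1$ bars of $\hat f_K$ are born before $-H-C\epsilon$ and survive to $-2A$. Hence the bottleneck distance is at least $\phi(0)-C\epsilon$. Let $\epsilon\to0$ and $\phi(0)\to A$.
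\end{proof}

\subsection{High dimensions}

\begin{proof}[Proof of Theorem \ref{thm.heat}]
Take $L=1$ and $\gamma=\max(\beta,1)$. If $\beta>1$, put $s_t=f-t$. If $\beta\le1$, use the signed distance
\[
s_t=\rho(\cdot,\{f<t\})-\rho(\cdot,\{f\ge t\}).
\]
If one of these two sets is empty, $s_t$ is constantly $\pm\infty$, and the assertions below about it are trivial. Otherwise $s_t\in\Lambda(\gamma,1)$. In all cases $\{s_t<0\}=\{f<t\}$, and
\begin{equation}\label{shift}
s_{t+u^{\beta/\gamma}}\le s_t-u\qquad(u\ge0).
\end{equation}
For $\beta\le1$, (\ref{shift}) holds because $\{f<t+u^\beta\}$ contains the $u$-neighborhood of $\{f<t\}$.

Fix $\epsilon>0$. Put $u^-=c_\gamma(k+1)^{\gamma/2}+\epsilon$ and $u^+=c_\gamma(d-k)^{\gamma/2}+\epsilon$. For $0<\tau_0<T$, define two filtrations of $\M\times[\tau_0,T]$:
\begin{align*}
X_t&=\{(x,\tau):S_\tau s_t(x)+u^-\tau^{\gamma/2}<0\},\\
Y_t&=\{(x,\tau):S_\tau s_t(x)+u^+(T^{\gamma/2}-\tau^{\gamma/2})<0\}.
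\end{align*}
The derivative $\partial_\tau S_\tau s_t$ is half the trace of the Hessian. Apply Lemma \ref{lem.heat} to the span of the negative eigenvectors. For small $T$, it shows that the function defining $X_t$ has positive $\tau$-derivative wherever the Hessian has at most $k+1$ negative eigenvalues. Likewise, the function defining $Y_t$ has negative $\tau$-derivative wherever there are at most $d-k$ positive eigenvalues. By Lemma \ref{lem.cyl}, inclusion identifies $H_k(X_t)$ with the homology of its initial slice, and $H_k(Y_t)$ with that of its final slice. By (\ref{shift}),
\[
X_t\subset Y_{t+(u^+)^{\beta/\gamma}T^{\beta/2}},\qquad Y_t\subset X_{t+(u^-)^{\beta/\gamma}T^{\beta/2}},
\]
so the two modules are interleaved with these shifts.

As $\tau_0\to0$, (\ref{shift}) places the initial slice of $X_t$ between the sets $\{f<t\mp o(1)\}$. The final slice of $Y_t$ is $\{S_Ts_t<0\}$, which equals $\{S_Tf<t\}$ when $\beta>1$. When $\beta\le1$, we have $-(s_t)_-^\beta\le f-t\le(s_t)_+^\beta$. Jensen's inequality and (\ref{conc}) then place the final slice between the sets $\{S_Tf<t\mp(1+\epsilon)T^{\beta/2}\}$.

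Compose these interleavings, translate to equalize the two shifts, and apply algebraic stability. Since $(u^\pm)^{\beta/\gamma}\to a^\pm$ as $\epsilon\to0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.high}]
Let $r_d\asymp\sqrt d$ be the radius of the ball of unit volume in $\R^d$. For $\beta\le1$ put $\Psi(\theta)=\theta$. For $\beta>1$ put
\[
\Psi(\theta)=\min_{0<z\le1}\Big\{\theta c_\beta z^\beta+\frac{(1-z)^\beta}\beta\Big\}=\frac1\beta\Big(1+\big(2^{2-\beta}/\theta\big)^{1/\alpha}\Big)^{-\alpha}.
\]
In both cases $\Theta(\beta)=\Psi(2^{-\beta/2})/\Psi(1)$. In this proof $o(1)$ refers to $d\to\infty$.

\emph{The upper bound.} Fix $\epsilon>0$ and $z\in(0,1]$, with $z=1$ if $\beta\le1$. There is a smooth $m$, compactly supported in $(1,2)$, such that
\[
\Big|\int m\varphi-\varphi(z)\Big|\le\frac{(1-z)^\beta}\beta+\epsilon\qquad\text{for all }\varphi\in\Hc(1).
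\]
To obtain it, evaluate at $z$ the degree $\ell$ Taylor polynomial of $\varphi$ at $u$. Then average over $u$ with a smooth density concentrated just above $1$, and integrate by parts.

Let $R=(1+\epsilon)r_d$, and define a kernel by $\int Kg=\int m(u)\bar g(Ru)\,du$. Polar coordinates give $\|K\|_2^2\le\|m\|_2^2(1+\epsilon)^{-d}=o(1)$.

Let $\xi$ be standard normal in $\R^d$, and put $\tau=z^2R^2/d$. For $g\in\Sigma_0$, the function $\varphi(u)=R^{-\beta}\bar g(Ru)$ lies in $\Hc(1)$ and is bounded by $c_\beta|u|^\beta$. Since $|\xi|/\sqrt d\to1$ in $L^2$, we have $\E g(\sqrt\tau\xi)=R^\beta(\varphi(z)+o(1))$ uniformly in $g$. Lemmas \ref{lem.lin} and \ref{lem.heat} now give
\[
\limsup_{n\to\infty}\psi_n^{-1}\sup_f\E\|\hat f_K-S_{\tau h^2}f\|_\infty\le R^\beta\Big(\frac{(1-z)^\beta}\beta+\epsilon+o(1)\Big).
\]
In degree $k$ use the estimator $\D_k\big(\hat f_K-\frac12(a^+-a^-)\tau^{\beta/2}\psi_n\big)$. By concavity, $(a^++a^-)/2\le c_\beta((d+1)/2)^{\beta/2}$ for every $k$. So Theorem \ref{thm.heat} adds at most $R^\beta(2^{-\beta/2}c_\beta z^\beta+o(1))$ to the last bound. Optimizing $z$ and letting $\epsilon\to0$,
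\[
\limsup_{n\to\infty}R_n/\psi_n\le\big(\Psi(2^{-\beta/2})+o(1)\big)r_d^\beta .
\]

\emph{The sup-norm constant.} The same kernels, with $|\varphi(z)|\le c_\beta z^\beta$, give $A\le(\Psi(1)+o(1))r_d^\beta$. Conversely, let $R=(1-\epsilon)r_d$. Take $\phi=(R^\beta-|v|^\beta)_+$ if $\beta\le1$, and otherwise
\[
\phi(v)=\int_{|v|}^\infty\min\{p_*(r),(R-r)_+^\alpha\}\,dr .
\]
Then $\phi\in\Sigma$, $\phi(0)=\Psi(1)R^\beta$ and $\|\phi\|_2^2\le R^{2\beta}(1-\epsilon)^d=o(1)$. So $A\sim\Psi(1)r_d^\beta$, and the first assertion follows.

\emph{The lower bound for $\beta\le1$.} Let $k=\lfloor d/2\rfloor$ and $\eta=(1-\epsilon)2^{1-\beta/2}r_d^\beta$. Write $v=(x,y)\in\R^k\times\R^{d-k}$. Let $\mathcal S$ be a smoothly embedded $k$-sphere that coincides with $\R^k\times0$ near $0$. Dilate it until its reach and its flat part are much larger than $(3\eta)^{1/\beta}$. Let $\mathcal N=\{(0,y):|y|^\beta\le\eta\}$, and put
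\begin{align*}
g_0&=\min\{{\rm dist}(\cdot,\mathcal S)^\beta-3\eta,\ 0\},\\
g_1&=\max\{g_0,\ -2\eta-{\rm dist}(\cdot,\mathcal N)^\beta\}.
\end{align*}
Both are in $\Sigma$. Let $-3\eta<s<-2\eta<t<0$. The sublevel sets of $g_0$ are tubes about $\mathcal S$, so $\nu_s^t(g_0)=1$. The inclusion $\{g_1<s\}\subset\{g_1<t\}$ factors through $\{g_0<-2\eta\}\setminus\mathcal N$. This set is a disc bundle over $\mathcal S\setminus\{0\}$ and is contractible, so $\nu_s^t(g_1)=0$.

Moreover $g_1-g_0=(\eta-|x|^\beta-|y|^\beta)_+$. Write $\omega_j$ for the volume of the unit $j$-ball. By Stirling's formula, the support of $g_1-g_0$ has volume
\[
\eta^{d/\beta}\omega_k\omega_{d-k}\frac{\Gamma(1+\frac k\beta)\Gamma(1+\frac{d-k}\beta)}{\Gamma(1+\frac d\beta)}=(1-\epsilon)^{d/\beta}e^{o(d)}.
\]
Thus $\|g_1-g_0\|_2=o(1)$. Lemma \ref{lem.lower}(ii), with any width below $\eta$, gives $\liminf R_n/\psi_n\ge(1-\epsilon)2^{-\beta/2}r_d^\beta$ for large $d$.

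\emph{The lower bound for $\beta=2$.} Let $R=(1-\epsilon)r_d$. On $[0,R]$ put
\[
p_0(r)=\min(r,4R/3-r),\qquad p_1(r)=(r-2R/3)_+ .
\]
Continue both beyond $R$ by $\min\{R/3,(10R-r)_+\}$. By (\ref{radial}), $g_i(v)=-\int_{|v|}^\infty p_i$ is in $\Sigma$. The two functions agree outside the ball of radius $R$, so $\|g_1-g_0\|_2=o(1)$. Their nonempty negative sublevel sets are balls. Their minima lie below $-2R^2$ and differ by $R^2/3$. Lemma \ref{lem.lower}(ii) in degree $0$ gives $\liminf R_n/\psi_n\ge R^2/6$ for large $d$. Since $\Psi(1/2)=1/6$, the proof is complete.
\end{proof}

\appendix

\section{Background on Topology}\label{app.top}
We use two published results.

The \emph{submodule theorem} \cite[Theorem 4.2]{BL} concerns a monomorphism $V\to W$ of pointwise finite dimensional modules. For each death value, list the bars of each module in order of increasing birth. Then the $i$th bar of $V$ is contained in the $i$th bar of $W$, which in particular exists.

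The \emph{symmetry theorem} \cite{CEH2} concerns a piecewise linear $f$ on a closed $d$-manifold. Finite bars $(a,b)$ of $f$ in degree $k$ correspond to bars $(-b,-a)$ of $-f$ in degree $d-1-k$. Infinite bars $(a,\infty)$ in degree $k$ correspond to bars $(-a,\infty)$ in degree $d-k$.

\begin{lemma}\label{lem.flood}
Let $f$ be piecewise linear on $\M$, and let $c,\kappa,\epsilon>0$. Let $U_1,\dots,U_m$ be disjoint, with $U_j$ a component of $\{f<t_j\}$. Suppose $U_j$ lies in a contractible set $N_j$ on which $f$ oscillates by less than $\kappa$. Then there is a piecewise linear $g\ge f$, equal to $f$ outside the $U_j$, with
\[
\min(t_j,f+c)-\epsilon\le g\le t_j\quad\text{on }U_j .
\]
Moreover, in each degree there is an injection from the bars of $g$ to those of $f$, under which each bar is contained in its image and has the same death. Every bar of $f$ longer than $\kappa+c$ has a preimage. The birth of that preimage is the same in positive degrees, and is later by at most $c$ in degree $0$.
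\end{lemma}

\begin{proof}
Let $y_j$ minimize $f$ on $U_j$. Put $g=t_j$ on $U_j$, except on a small star about $y_j$. There let $g$ be the cone with apex value $\min(t_j,f(y_j)+c)$ and boundary value $t_j$. The stated bounds hold if the stars are small enough.

Let $W$ be a component of $\{f<t\}$ that is not contained in $\{g<t\}$. It contains a point $z$ of some $U_j$ with $t\le g(z)\le t_j$, so $W\subset U_j$. Then $W\cap\{g<t\}$ is empty or an open cone. Hence $V_t(g)\to V_t(f)$ is injective.

Put $c_0=c$, and $c_k=0$ for $k>0$. We claim that the image of $V_{t-\kappa-c_k}(f)$ in $V_t(f)$ lies in the image of $V_{t-\kappa}(g)$. For $k>0$, a component of $\{f<t-\kappa\}$ either lies in $\{g<t-\kappa\}$, or lies in a contractible $N_j\subset\{f<t\}$. For $k=0$, a point $z\in U_j$ with $f(z)<t-\kappa-c$ is joined to $y_j$ in $N_j\subset\{f<t\}$, and $g(y_j)<t-\kappa$. This proves the claim.

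Fix a death value, and let $a_i$ and $a_i'$ be the ordered births for $f$ and $g$. The submodule theorem gives $a_i\le a_i'$. The two modules of images have births $a_i+\kappa+c_k$ and $a_i'+\kappa$. A second application shows that $a_i'$ exists and is at most $a_i+c_k$ whenever the $i$th bar of $f$ is longer than $\kappa+c$.
\end{proof}

\begin{lemma}\label{lem.cyl}
Let $w$ be smooth on $\M\times[T_0,T_1]$. Let $X=\{w<0\}$, with slices $X(\tau)$. Consider the critical points of the functions $w(\cdot,\tau)$.
\begin{enumerate}
\item[(i)] If $\partial_\tau w>0$ at all those with at most $k+1$ negative Hessian eigenvalues, then $H_k(X(T_0))\to H_k(X)$ is an isomorphism.
\item[(ii)] If $\partial_\tau w<0$ at all those with at most $d-k$ positive Hessian eigenvalues, then $H_k(X(T_1))\to H_k(X)$ is an isomorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, both hypotheses are open in the $C^2$ topology. Approximate $w$ by a strictly decreasing sequence of generic functions. Homology commutes with the resulting direct limit, so it suffices to treat $\{w\le0\}$ for generic $w$. We may thus assume that $0$ is a regular value of $w$ and of its two end slices, and that $\tau$ is a Morse function on $\{w=0\}$.

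The critical points of this Morse function are the critical points of the slices at level $0$. Near one of them, the region has the form $\{q(x)\le\pm(\tau-\tau_*)\}$, where $q$ is a quadratic form with the index of the Hessian. The plus sign occurs when $\partial_\tau w<0$. By Morse theory on manifolds with boundary \cite{La}, the part of the region up to time $\tau$ changes homotopy type only at points with the plus sign. There a cell of dimension equal to the index of $q$ is attached.

Under (i), all these cells have dimension at least $k+2$. For (ii), reverse time; the attached cells then have dimension at most $k-1$. In both cases the relative homology vanishes in degrees $k$ and $k+1$.
\end{proof}

\section{Background on Geometry}
In normal coordinates dilated by $1/h$, geodesic segments of bounded length converge smoothly to line segments as $h\to0$, uniformly over $\M$. The first two lemmas rest on this fact.

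\begin{lemma}\label{lem.blow}
The nonconstant coefficients of $\pi_x$ are bounded uniformly in $f\in\Lambda(\beta,L)$ and $x$. We have $|g_{f,x}(v)|\le|v|^\beta$. Every sequence of functions $g_{f,x}$ with $h\to0$ has a subsequence converging locally uniformly to a member of $\Sigma_0$.
\end{lemma}

\begin{proof}
Along complete geodesics, the Landau--Kolmogorov inequality gives
\[
|(f\circ\gamma)^{(i)}|\le C({\rm osc}\,f)^{1-i/\beta}L^{i/\beta},\qquad1\le i\le\ell .
\]
If $\ell\ge1$, the case $i=1$ and the finite diameter imply ${\rm osc}\,f\le C'L$. This bounds the coefficients. The bound on $g_{f,x}$ is Taylor's formula on geodesics through $x$.

Let $p=\pi_x\circ\exp_x^{-1}$. Its derivative of order $\ell+1$ along a geodesic vanishes at $x$, and so is $O(h)$ on $B_x(Rh)$. Hence along dilated geodesic segments in a fixed ball, $g_{f,x}$ is bounded and its $\ell$th derivative has H\"older constant $1+O(h)$. This gives equicontinuity. It also shows that every limit restricts to a member of $\Hc(1)$ on each line.
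\end{proof}

\begin{lemma}\label{lem.plant}
Let $g_0,g_1\in\theta\Sigma$ be smooth and compactly supported, with $\theta<1$. If the sites are separated by a large enough constant times $h$, then for large $n$ every sum $\psi_n\sum_jg_{\theta_j}^{(j)}$, $\theta_j\in\{0,1\}$, lies in $\Lambda(\beta,L)$.
\end{lemma}

\begin{proof}
In dilated units, the $\ell$th derivative along geodesics is bounded. So the H\"older condition holds for parameter differences exceeding some constant $R$. A segment of length $R$ meets at most one support. On it, smooth convergence to a line segment gives the H\"older constant $\theta+o(1)$.
\end{proof}

\begin{lemma}\label{lem.heat}
Let $\beta\le2$, and let $\xi$ be standard normal in $\R^d$. The following hold uniformly in $f\in\Lambda(\beta,1)$ and $x$. For fixed $\tau$, as $h\to0$,
\[
S_{\tau h^2}f(x)-f(x)=h^\beta\big(\E g_{f,x}(\sqrt\tau\xi)+o(1)\big).
\]
If $\beta\ge1$, then for every $j$-dimensional subspace $F\subset T_x\M$, as $\tau\to0$,
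\[
|{\rm tr}_F\nabla^2S_\tau f(x)|\le(\beta c_\beta j^{\beta/2}+o(1))\,\tau^{\beta/2-1}.
\]
If $\beta=1$, then as $\tau\to0$,
\begin{equation}\label{conc}
S_\tau\big(|f-S_\tau f(x)|\big)(x)\le(1+o(1))\sqrt\tau .
\end{equation}
\end{lemma}

\begin{proof}
Assume $f(x)=0$, and let $p$ be $\pi_x\circ\exp_x^{-1}$ cut off away from $x$. Its derivatives are uniformly bounded, and $\nabla^2p(x)=0$. So $S_\tau p(x)=O(\tau^2)$ and $\nabla^2S_\tau p(x)=O(\tau)$. Also $|f-p|\le C\rho(x,\cdot)^\beta$.

We use the short time expansion of the heat kernel, which holds with derivatives and to any order \cite[Chapter 2]{BGV}. In the variable $y=\exp_x(\sqrt\tau v)$, the kernel measure tends to the law of $\xi$. Its Hessian in $x$, multiplied by $\tau$, tends to that law weighted by $v\otimes v-I$. Both are dominated by a Gaussian, up to remainders of arbitrarily high order in $\tau$. This proves the first assertion. By Lemma \ref{lem.blow}, it reduces the other two to Euclidean inequalities for $g\in\Sigma$, which we may mollify.

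Inequality (\ref{conc}) follows from the Gaussian Poincar\'e inequality ${\rm var}\,g(\xi)\le1$. For the trace, write $\xi_F$ for the projection of $\xi$ on $F$. Integration by parts gives
\[
\E\,g(\xi)(|\xi_F|^2-j)=\E\langle\nabla g(\xi),\xi_F\rangle .
\]
For $\beta=1$ this is at most $\sqrt j$ in absolute value. For $\beta>1$, let $\xi'=\xi-2\xi_F$, which has the same law as $\xi$. The expectation equals $\frac14\E\langle\nabla g(\xi)-\nabla g(\xi'),\xi-\xi'\rangle$. Its absolute value is at most $2^{\beta-2}\E|\xi_F|^\beta\le\beta c_\beta j^{\beta/2}$.
\end{proof}

\end{document}
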